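\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}\newcommand{\p}{\mathbf p}\newcommand{\s}{\mathbf s}
\newcommand{\va}{\mathbf a}\newcommand{\vb}{\mathbf b}\newcommand{\vc}{\mathbf c}
\newcommand{\vv}{\mathbf v}\newcommand{\vw}{\mathbf w}\newcommand{\vt}{\mathbf t}
\newcommand{\br}{\mathbb R}\newcommand{\BE}{\mathbb E}\newcommand{\BI}{\mathbb I}
\newcommand{\OCal}{\mathcal O}\newcommand{\FCal}{\mathcal F}\newcommand{\HCal}{\mathcal H}

\begin{document}

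\title{Nearly Tight Complexity Bounds for Convex Optimization\\ with Gradient-Based Hessian Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a convex function with Lipschitz gradient and Hessian, when gradients are exact and the Hessian at $\x$ is known up to an error of order $\|\nabla f(\x)\|^\alpha$. Chen, Jiang, Lin and Zhang use $\alpha=1$ to choose the sample size in an accelerated cubic regularization method with iteration bound $\OCal(\epsilon^{-1/3})$. For every $\alpha\ge0$ we determine, up to logarithmic factors, the dimension-free number of queries needed to reach objective gap $\epsilon$. It is $\epsilon^{-(1-\alpha)/2}$ for $\alpha\le1/3$, $\epsilon^{-1/(2+3\alpha)}$ for $1/3\le\alpha\le1/2$, and $\epsilon^{-2/7}$ for $\alpha\ge1/2$. Thus $\alpha$ can be lowered from $1$ to $1/3$, and no further, without losing the exponent $1/3$. The lower bound holds for all randomized algorithms, with the Hessian error chosen adversarially within the tolerance. The upper bound is attained by a deterministic method that knows the problem constants. If the tolerance is computed from the smallest gradient seen so far, the middle regime disappears and the exponent $2/7$ is reached at $\alpha=3/7$.
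\end{abstract}

\section{Introduction}

This paper concerns the smooth convex problem
\begin{equation}\label{prob}
f^*:=\min_{\x\in\br^d}f(\x)
\end{equation}
when the gradient is computed exactly and the Hessian is replaced by an approximation $H(\x)$. The leading case is a finite sum $f=\frac1n\sum_{i=1}^nf_i$, with $H(\x)$ an average of sampled component Hessians.

With exact Hessians, accelerated cubic regularization reaches objective gap $\epsilon$ in $\OCal(\epsilon^{-1/3})$ iterations \cite{Nes08}, and the optimal order is $\epsilon^{-2/7}$ \cite{MS,ASS,KG,CHJJS}. Chen, Jiang, Lin and Zhang \cite{CJLZ} give an $\OCal(\epsilon^{-1/3})$ bound for a sub-sampled method whose Hessian tolerance is proportional to the gradient norm. Their rule allows small samples far from the solution. However, the sample size grows like $\|\nabla f(\x)\|^{-2}$ as the method converges. This suggests the family of rules
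\begin{equation}\label{power}
\|H(\x)-\nabla^2f(\x)\|\le a\,\|\nabla f(\x)\|^\alpha,\qquad a>0,\quad\alpha\ge0,
\end{equation}
and the following question.
\begin{quote}
\textit{What is the best iteration complexity that the guarantee \eqref{power} permits, and how small can $\alpha$ be before the order $\epsilon^{-1/3}$ is lost?}
\end{quote}
We answer it up to logarithmic factors, for convex functions with Lipschitz gradient and Hessian in arbitrary dimension. The complexity is $\epsilon^{-e(\alpha)}$, with $e(\alpha)$ given in the first row of Table~\ref{tab}. Our theorems also cover more general tolerance functions and track all problem constants.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Tolerance computed from & $0\le\alpha\le\frac13$ & $\frac13\le\alpha\le\frac37$ & $\frac37\le\alpha\le\frac12$ & $\alpha\ge\frac12$\\
\midrule
the gradient at the query & $(1-\alpha)/2$ & $1/(2+3\alpha)$ & $1/(2+3\alpha)$ & $2/7$\\
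the smallest gradient so far & $(1-\alpha)/2$ & $(1-\alpha)/2$ & $2/7$ & $2/7$\\
\bottomrule
\end{tabular}
\caption{The optimal exponent of $1/\epsilon$ for reaching $f(\x)-f^*\le\epsilon$ (Corollary~\ref{cor}).}\label{tab}
\end{table}

One might expect \eqref{power} to act like a constant error $\delta\approx\epsilon^\alpha$, its value at gradients of size $\epsilon$. The known complexity $\sqrt{\delta/\epsilon}+\epsilon^{-2/7}$ for constant errors \cite{Aga24,AINE} would then give the second row of the table. This guess is false for $1/3<\alpha<1/2$. In our hard example, new curvature appears only at points with much larger gradients, and at those points the rule allows the curvature to be omitted from $H$.

Both rows bear on \cite{CJLZ}. The analysis there bounds the tolerance by the gradient at the current base point, while the pseudocode of Algorithm~3 computes it from the preceding base point. The distinction does not affect the optimal exponent at $\alpha=1$, but it does for $1/3<\alpha<1/2$.

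The lower bounds concern what follows from the error guarantee alone, which is the hypothesis of \cite[Theorem~4.4]{CJLZ}. They do not exclude gains from further properties of a sampling scheme, such as independence and unbiasedness. The upper bounds count oracle queries and use known problem constants.

\subsection{Examples}

\textit{Sub-sampled Hessians.} Suppose each $f_i$, convex or not, has an $L$-Lipschitz gradient. For $\delta,\pi\in(0,1)$, a uniform sample of size at least $16L^2\delta^{-2}\log(2d/\pi)$ has Hessian error at most $\delta$ with probability at least $1-\pi$ \cite[Lemma~16]{XRM}. A union bound over the queries makes our upper bounds valid with high probability. Up to logarithmic factors, samples of size $1+\|\nabla f(\x)\|^{-2/3}$ therefore suffice for $\epsilon^{-1/3}$ iterations, and samples of size $1+\|\nabla f(\x)\|^{-1}$ suffice for $\epsilon^{-2/7}$ iterations.

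\textit{Structured approximations.} Semenov, Jaggi and Doikov \cite{SJD} show that matrices of Fisher and Gauss--Newton type have error at most $C_1+C_2\|\nabla f(\x)\|^\alpha$ for several classes of objectives. These errors are deterministic, so averaging does not reduce them.

\textit{Constant errors.} The case $\alpha=0$ is the usual inexact Hessian model. It includes the case where $H$ carries no information at all.

\subsection{Related Works}

Acceleration with a uniform Hessian error $\delta$ was studied in \cite{GLZ}. Agafonov et al.\ \cite{Aga24} proved the lower bound $\Omega(\sqrt{\delta/\epsilon}+\epsilon^{-2/7})$ under a span assumption, and it is attained in \cite{AINE,Aga26}. These results require the same error bound at every query. Gradient-dependent tolerances are used in \cite{BGM} for nonconvex problems and in \cite{Aga26} for local quadratic convergence. For convex functions with Lipschitz Hessian, the non-accelerated method of \cite{SJD} retains the bound $\OCal(\epsilon^{-1/2})$ when $\alpha\ge1/2$. We know of no earlier lower bound that depends on $\alpha$.

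The closest work in technique is that of Zhang, Chen, Liu and Zhang \cite{ZCLZ}. They show that the deterministic complexity with one exact Hessian every $m$ gradients is $m+m^{1/7}\epsilon^{-2/7}$, up to logarithms. We use two of their ideas: a chain of blocks penalized by the cube of a block norm, and a weighted sum of rescaled objectives whose curvature is controlled by one Hessian. In their model, Hessians are rare but exact. In ours, they come with every query and their quality depends on the point. Our lower bound must therefore hide an unfinished block at all points, and our algorithm must find points with small gradient before it has accurate Hessians.

Flat regions that defeat randomized queries appear in \cite{WS}. Randomized lower bounds for exact high-order oracles, up to logarithms, are in \cite{GKNS}. For randomized lower bounds on quadratics, see \cite{BHSW,DEM,Sha}; layerwise Haar rotations are also used in \cite{Saddle}. Our outer loop is that of Monteiro and Svaiter \cite{MS}, with weights fixed in advance and inner costs summed as in \cite{KG}.

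\subsection{Notations and Organization}

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\|\x\|_G^2=\x^\top G\x$, and $\BI$ is the identity. From Section~\ref{sec:pre} on, constants in $\OCal(\cdot)$ are absolute unless stated otherwise. Section~\ref{sec:pre} defines the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. The lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Assumptions}

\begin{assumption}\label{ass:f}
The function $f$ is convex and twice differentiable, $\|\nabla^2f(\x)\|\le L$ for all $\x$, the Hessian is $\rho$-Lipschitz, and some minimizer satisfies $\|\x^*\|\le R$. Here $L,R>0$ and $\rho\ge0$. We write $\FCal(L,\rho,R)$ for the class of such functions in all dimensions.
\end{assumption}

\begin{assumption}\label{ass:w}
The tolerance function $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing, and
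\begin{equation}\label{growth}
\omega(st)\le\sqrt s\,\omega(t)\qquad\text{for all }s\ge1,\ t\ge0.
\end{equation}
\end{assumption}

Examples are $\omega(t)=C_1+C_2t^\alpha$ with $0\le\alpha\le1/2$. Larger exponents are treated in Corollary~\ref{cor}. Every such $\omega$ is continuous on $(0,\infty)$. It is also subadditive, because $\omega(t)/t$ is nonincreasing.

\begin{definition}
An \emph{$\omega$-oracle} answers a query $\x$ with $f(\x)$, $\nabla f(\x)$ and a symmetric matrix $H$ such that
\[
\|H-\nabla^2f(\x)\|\le\omega(\|\nabla f(\x)\|).
\]
An \emph{$\omega$-oracle with memory} satisfies, at the $s$-th query $\x^s$, the stronger error bound $\omega(\min_{j\le s}\|\nabla f(\x^j)\|)$.
\end{definition}

An algorithm chooses its queries and its output anywhere in $\br^d$, as measurable functions of earlier answers and its own randomness. One query counts as one iteration.

\subsection{Scaling}

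Given $\epsilon>0$, let $T_\omega$ be the least real $T\ge1$ with
\begin{equation}\label{Tdef}
\frac{\rho R^3}{T^{7/2}}+\frac{R^2}{T^2}\,\omega\!\left(\frac\epsilon R+\frac{\rho R^2}{T^3}\right)\le\epsilon .
\end{equation}
Put $\Lambda=\log(3+LR^2/\epsilon)$ and
\[
\bar T=\min\left\{T_\omega,\sqrt{\frac{LR^2}\epsilon}\right\},\qquad
\bar T_{\rm mem}=\min\left\{\left(\frac{\rho R^3}\epsilon\right)^{2/7}+\sqrt{\frac{R^2\omega(\epsilon/R)}\epsilon},\ \sqrt{\frac{LR^2}\epsilon}\right\}.
\]
Replacing $f(\x)$ by $f(R\x)/\epsilon$ replaces $L$, $\rho$ and $\omega(t)$ by $LR^2/\epsilon$, $\rho R^3/\epsilon$ and $R^2\omega(\epsilon t/R)/\epsilon$. It leaves the quantities just defined unchanged. In Sections~\ref{sec:lower} and~\ref{sec:upper} we may therefore take $R=\epsilon=1$. Then \eqref{Tdef} reads $\Gamma(T)\le1$, where
\begin{equation}\label{Gamma}
\Gamma(T)=\frac\rho{T^{7/2}}+\frac{\omega(1+\rho/T^3)}{T^2},\qquad \Gamma(sT)\le s^{-2}\Gamma(T)\quad(s\ge1).
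\end{equation}

\section{Iteration Complexity under Gradient-Based Tolerances}\label{sec:main}

\subsection{The Results}

The three theorems hold for all $L,R,\epsilon>0$, all $\rho\ge0$, and every $\omega$ satisfying Assumption~\ref{ass:w}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every randomized algorithm making at most $c\bar T-1$ queries, there are $f\in\FCal(L,\rho,R)$, in dimension $\OCal(\bar T^7)$, and an $\omega$-oracle for $f$ such that, with probability at least $3/4$,
\[
f(\x_{\rm out})-f^*>\epsilon\qquad\text{and}\qquad\|\nabla f(\x_{\rm out})\|>\epsilon/R .
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Given $L,\rho,R,\epsilon$ and $\omega$, a deterministic algorithm finds $\x$ with $f(\x)-f^*\le\epsilon$ in $\OCal((1+\bar T)\Lambda^6)$ queries, for every $f\in\FCal(L,\rho,R)$ and every $\omega$-oracle. A point with $\|\nabla f(\x)\|\le\epsilon/R$ can be found in $\OCal((1+\bar T)\Lambda^7)$ queries.
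\end{theorem}

\begin{theorem}\label{thm:mem}
For $\omega$-oracles with memory, Theorem~\ref{thm:lower} holds with $\bar T_{\rm mem}$ in place of $\bar T$. Given $L,\rho,R,\epsilon$ and $\omega$, either goal of Theorem~\ref{thm:upper} can be reached deterministically in $\OCal((1+\bar T_{\rm mem})\Lambda^8)$ queries.
\end{theorem}

\begin{corollary}\label{cor}
Fix $L,\rho,R,a>0$ and $\alpha\ge0$, and take the tolerance $at^\alpha$. As $\epsilon\to0$, the number of queries needed on $\FCal(L,\rho,R)$ to reach gap $\epsilon$ with probability at least $1/2$ is $\epsilon^{-e(\alpha)}$, up to constant and polylogarithmic factors, with $e(\alpha)$ as in Table~\ref{tab}. If a point with $\|\nabla f(\x)\|^2\le\epsilon$ is also accepted, as in \cite[Definition~2.1]{CJLZ}, the exponent is $e(\alpha)/2$.
\end{corollary}

\begin{proof}
For $\alpha\le1/2$, the left side of \eqref{Tdef} has the order of $T^{-7/2}+\epsilon^\alpha T^{-2}+T^{-2-3\alpha}$. So $\bar T$ has exponent $\max\{\frac27,\frac{1-\alpha}2,\frac1{2+3\alpha}\}$, while $\bar T_{\rm mem}$ has exponent $\max\{\frac27,\frac{1-\alpha}2\}$.

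For $\alpha>1/2$, the lower bound is the case $\omega=0$. For the upper bound, replace $H$ by $0$ whenever the tolerance exceeds $L$. The error is then at most $\min\{at^\alpha,L\}\le a^{1/(2\alpha)}L^{1-1/(2\alpha)}\sqrt t$.

For the last statement, apply the theorems with accuracy $\max\{\epsilon,R\sqrt\epsilon\}$.
\end{proof}

At $\alpha=0$ the last statement gives $\epsilon^{-1/4}$. This may be compared with the bound $\OCal(\epsilon^{-5/6}\log\epsilon^{-1})$ for uncontrolled Hessian errors in \cite[Theorem~5.5]{CJLZ}. That endpoint is classical, since gradient methods attain it \cite{Nes12}.

\subsection{Overview of the Analysis}

With $R=\epsilon=1$, both bounds come from balancing
\[
K,\qquad(\rho/\sqrt K)^{1/3},\qquad\omega(\sqrt K)^{1/2}
\]
over an integer $K$. In the lower bound, $K$ is the number of blocks of a chain. In the upper bound, it is the number of proximal subproblems. In both, $\sqrt K$ is the size of the gradient at the points where curvature must be learned. The steps are as follows.
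\begin{enumerate}
\item Show that a randomized algorithm needs about $m$ queries to cross a block of $m$ layers (Lemma~\ref{lem:path}).
\item Show that the Hessian of an uncrossed block always lies within the tolerance (Lemma~\ref{lem:chain}).
\item Reduce the gap of a proximal subproblem by a constant factor with one inexact Hessian (Lemma~\ref{lem:one}).
\item Obtain that Hessian at a point with small gradient, by recursively solving an easier subproblem (Lemma~\ref{lem:prox}).
\item Sum the costs of the $K$ subproblems.
\end{enumerate}

\section{Lower Bound on the Iteration Complexity}\label{sec:lower}

We start with a lemma on random rotations. Let $\vv_1$ be uniform on the unit sphere of $\br^{d_0}$ and let $Q_1,\dots,Q_{m-1}$ be Haar orthogonal matrices, all independent. Put $\vv_{i+1}=Q_i\vv_i$. In each of the rounds $1,\dots,N$, a player chooses vectors $\va_i,\vb_i$ and receives $Q_i\va_i$ and $Q_i^\top\vb_i$, simultaneously for all $i<m$. The vector $\vv_1$ is disclosed at the end of a fixed round $t_0\ge0$, where $t_0=0$ means at the start. The player may use independent randomness.

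\begin{lemma}\label{lem:path}
Let $d_0>2N$, $1\le i\le m$ and $0\le t\le\min\{N,t_0+i-2\}$. Any vector $\va$ with $\|\va\|\le1$ chosen after round $t$ satisfies
\[
\BE\langle\va,\vv_i\rangle^2\le\frac{2Nm}{d_0-2N}.
\]
\end{lemma}

\textbf{The chain of blocks.} Fix integers $K,m\ge1$ and set
\[
M=Km,\quad\gamma=48\sqrt M,\quad u=\frac1{6M^{3/2}},\quad\delta=\frac\gamma u=288M^2,\quad w=mu,\quad r_0=\sqrt m\,u,\quad\tau=\frac u8 .
\]
The variable $\x$ consists of layers $\x_{k,i}\in\br^{d_0}$, for $k\le K$ and $i\le m$. Block $k$ has its own independent copy $(\vv_{k,i},Q_{k,i})$ of the data above. Define
\[
D_k\x=(Q_{k,i}\x_{k,i}-\x_{k,i+1})_{i<m},\qquad
\phi_k(\x)=\langle\vv_{k,m},\x_{k,m}\rangle-\langle\vv_{k+1,1},\x_{k+1,1}\rangle,
\]
where the last inner product is omitted for $k=K$. We need three auxiliary functions:
\begin{itemize}
\item $h(\z)=\eta(\|\z\|)$, where $\eta(0)=\eta'(0)=0$ and $\eta''(r)=\delta\min\{r/r_0,1\}$;
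\item the $C^2$ function $\chi$ that vanishes on $(-\infty,0]$ and has $\chi''(t)=2\gamma w^{-2}\max\{0,w-|t-w|\}$, so that $0\le\chi'\le2\gamma$;
\item $\Psi(\x)=\sqrt{1+\|\x\|^2}$.
\end{itemize}
The hard function is
\begin{equation}\label{hard}
f(\x)=-\gamma\langle\vv_{1,1},\x_{1,1}\rangle+\sum_{k=1}^K\Big[h(D_k\x)+\chi\big(\phi_k(\x)-\tau\Psi(\x)\big)+2\gamma\tau\Psi(\x)\Big].
\end{equation}
For $m=1$ the terms $h(D_k\x)$ are absent.

We call the $k$-th $\chi$-term \emph{gate $k$}, and say that it is \emph{closed} at $\x$ if $\phi_k(\x)\le\tau\Psi(\x)$. A closed gate contributes nothing to the value, gradient or Hessian. The threshold grows with $\|\x\|$, so an algorithm cannot open a gate merely by making a very large query. The term $2\gamma\tau\Psi$ preserves convexity. The oracle returns
\begin{equation}\label{oracle}
H(\x)=\nabla^2f(\x)-\sum_{k:\ \text{gate $k$ is closed at }\x}\nabla^2(h\circ D_k)(\x).
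\end{equation}

\begin{lemma}\label{lem:chain}
There is an absolute constant $C_0\ge1152$ such that, for every realization of the data:
\begin{enumerate}
\item[(a)] the function \eqref{hard} belongs to $\FCal(C_0M^2,C_0M^3\sqrt K,1)$;
\item[(b)] if at least $K/2$ gates are closed at $\x$, then $f(\x)-f^*>1$ and $\|\nabla f(\x)\|>1$;
\item[(c)] if $\omega(\sqrt K)\ge C_0M^2$, then \eqref{oracle} defines an $\omega$-oracle; if $m=1$, it is the exact Hessian.
\end{enumerate}
\end{lemma}

\textbf{The quadratic chain.} For large tolerances one quadratic block is enough. Take $K=1$ and $m=M$, drop the index $k$, and let
\begin{equation}\label{quad}
f(\x)=\frac\delta2\big(\|D\x\|^2+\|\x_M\|^2\big)-\gamma\langle\vv_1,\x_1\rangle .
\end{equation}

\begin{lemma}\label{lem:quad}
The function \eqref{quad} belongs to $\FCal(C_0M^2,0,1)$. If $|\langle\vv_i,\x_i\rangle|\le\tau\Psi(\x)$ for $i=\lfloor M/2\rfloor+1$ and for $i=M$, then $f(\x)-f^*>1$ and $\|\nabla f(\x)\|>1$.
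\end{lemma}

\begin{proposition}\label{prop}
Let $N$ be an integer with $1\le N\le M/2$, and let $L\ge C_0M^2$. Suppose one of the following holds:
\begin{enumerate}
\item[(i)] $K=1$ and $\omega(1)\ge C_0M^2$;
\item[(ii)] $m=1$ and $\rho\ge C_0M^{7/2}$;
\item[(iii)] $\rho\ge C_0M^3\sqrt K$ and $\omega(\sqrt K)\ge C_0M^2$.
\end{enumerate}
Then for every randomized algorithm with $N-1$ queries there are $f\in\FCal(L,\rho,1)$, in dimension $\OCal(M^7)$, and an $\omega$-oracle for which the output has gap and gradient norm larger than $1$ with probability at least $3/4$. In cases (i) and (ii) the oracle can be taken to have memory.
\end{proposition}

\begin{proof}
Take $d_0=2N+\lceil64N^2M/\tau^2\rceil=\OCal(M^6)$. Call the queries $\x^1,\dots,\x^{N-1}$ and the output $\x^N$.

In cases (ii) and (iii), use \eqref{hard} and \eqref{oracle}. Consider a simulated run in which $\x^s$ is answered as if every gate $k$ with $km>s$ were closed. For such $k$, the Hessian of $h\circ D_k$ is omitted. Its value and gradient require only the products $Q_{k,i}\x^s_{k,i}$ and $Q_{k,i}^\top\x^s_{k,i+1}$. The vector $\vv_{k,1}$ is not used before answer number $(k-1)m$. Hence, before answer number $km$, the simulation accesses block $k$ as in Lemma~\ref{lem:path}, with $t_0=(k-1)m$. The other blocks serve as independent randomness.

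Let $s\le N$ and $km>s$. Apply the lemma with $t=s-1$ to layer $m$ of block $k$ and, if $k<K$, to layer $1$ of block $k+1$. By Markov's inequality, each of the events
\[
|\langle\vv_{k,m},\x^s_{k,m}\rangle|>\tfrac\tau2\Psi(\x^s),\qquad
|\langle\vv_{k+1,1},\x^s_{k+1,1}\rangle|>\tfrac\tau2\Psi(\x^s)
\]
has probability at most $8Nm/(\tau^2(d_0-2N))$. There are at most $2NK$ events, so with probability at least $3/4$ none occurs. In that case every gate assumed closed is closed, and by induction on $s$ the simulated and real runs coincide. Since $N\le M/2$, all gates $k>K/2$ are closed at $\x^N$, and Lemma~\ref{lem:chain}(b) applies.

In case (i), use \eqref{quad}. The oracle returns $H=0$ as long as all gradients so far, including the current one, have norm at least $1$. Afterwards it returns the exact Hessian. This is an $\omega$-oracle with memory, because $\|\nabla^2f\|\le C_0M^2\le\omega(1)$. Simulate it by always returning $H=0$, and apply Lemma~\ref{lem:path} with $t_0=0$. By the same union bound, the hypothesis of Lemma~\ref{lem:quad} holds at all of $\x^1,\dots,\x^N$ with probability at least $3/4$. The two runs then coincide, and the output has gap and gradient norm larger than $1$.

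In each case, averaging over the random data yields a fixed instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose the algorithm makes $N-1$ queries, with $1\le N\le c\bar T$ and $c$ small. Then $T_\omega>1$, so $\Gamma(T_\omega)=1$, and \eqref{Gamma} gives $\Gamma(N)\ge c^{-2}$. Also $L\ge N^2/c^2$. We shall always choose $M\le3N$, so $L\ge C_0M^2$.

If $\omega(1)\ge4C_0N^2$, use case (i) of Proposition~\ref{prop} with $M=2N$. If $\rho\ge C_0(2N)^{7/2}$, use case (ii) with $M=2N$. Otherwise, subadditivity of $\omega$ and $\Gamma(N)\ge c^{-2}$ give
\[
\omega(\rho/N^3)\ge N^2/(2c^2).
\]
Comparing this with $\omega(1)<4C_0N^2$ through \eqref{growth} yields $\rho/N^3\ge(8C_0c^2)^{-2}$. Set
\[
K=\left\lfloor\left(\frac\rho{64C_0N^3}\right)^2\right\rfloor,\qquad m=\left\lceil\frac{2N}K\right\rceil .
\]
Then $K\ge1$ for small $c$, and $K\le N$ because $\rho<C_0(2N)^{7/2}$. Thus $2N\le M\le3N$ and $\rho\ge C_0M^3\sqrt K$. Moreover $\sqrt K\ge\rho/(100C_0N^3)$, so \eqref{growth} gives
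\[
\omega(\sqrt K)\ge\frac{\omega(\rho/N^3)}{10\sqrt{C_0}}\ge\frac{N^2}{20c^2\sqrt{C_0}}\ge C_0M^2
\]
for small $c$. Case (iii) applies.
\end{proof}

\section{Upper Bound on the Iteration Complexity}\label{sec:upper}

For a center $\vc$ and $\mu>0$, write
\[
F_{\vc,\mu}(\x)=f(\x)+\frac\mu2\|\x-\vc\|^2,\qquad\p_{\vc,\mu}=\arg\min F_{\vc,\mu},\qquad r_{\vc,\mu}=\|\p_{\vc,\mu}-\vc\|.
\]
Note that $\|\nabla f(\p_{\vc,\mu})\|=\mu r_{\vc,\mu}$. The \emph{difficulty} of this subproblem is $\kappa(\mu,r_{\vc,\mu})$, where
\[
\kappa(\mu,r)=\sqrt{\frac{\omega(\mu r)}\mu}+\left(\frac{\rho r}\mu\right)^{1/3}.
\]
By Assumption~\ref{ass:w}, $\kappa$ is nonincreasing in $\mu$ and nondecreasing in $r$. For $s\ge1$,
\begin{equation}\label{kappa}
\kappa(\mu,sr)\le s^{1/3}\kappa(\mu,r),\qquad\kappa(s\mu,r/\sqrt s)\le s^{-3/8}\kappa(\mu,r).
\end{equation}

The first lemma is an inexact-Hessian version of the gap reduction in \cite[Section~4]{ZCLZ}.

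\begin{lemma}\label{lem:one}
Let $F$ be $\mu$-strongly convex with $\rho$-Lipschitz Hessian. Suppose we are given $\z$, a symmetric matrix $H$, and $\mu,\Delta,\delta>0$ such that
\[
F(\z)-\min F\le\Delta,\qquad\|H-\nabla^2F(\z)\|\le\delta,\qquad\delta\ge\max\{\mu,(\rho^2\Delta)^{1/3}\}.
\]
Put $q=\sqrt{\delta/\mu}$. A deterministic procedure $\textsf{Reduce}(F,\z,H,\Delta,\delta)$ returns a point with gap at most $3\Delta/4$, using $\OCal(q\log(2q))$ gradients of $F$.
\end{lemma}

A small gap does not make the gradient small enough to give a useful $H$. Algorithm~\ref{alg:prox} therefore takes an extra proximal step, with $B$ times more regularization, before it requests a Hessian. It computes this step by calling itself. The second inequality in \eqref{kappa} makes the recursion affordable with a polylogarithmic $B$.

Fix $\lambda\in[1,L]$ and put
\[
\theta=\frac\lambda{128L},\qquad P=\lceil\log_2(2L/\lambda)\rceil\,\lceil\log_{8/7}(9/\theta)\rceil,\qquad B=(6P)^{8/3}.
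\]
Then $P=\OCal(\Lambda^2)$ and $B\ge2000$. For $\mu\ge\lambda$, call $\x$ \emph{accurate for $(\vc,\mu)$} if
\[
F_{\vc,\mu}(\x)-\min F_{\vc,\mu}\le\theta\mu r_{\vc,\mu}^2 .
\]

\begin{algorithm}[t]
\caption{$\textsf{Prox}(\vc,\mu)$}\label{alg:prox}
\begin{algorithmic}
\STATE Let $\nu$ be the first of $\mu,2\mu,4\mu,\dots$ that is at least $L$.
\STATE Obtain $\x$ by $\lceil\log_2(1/\theta)\rceil$ gradient steps on $F_{\vc,\nu}$ from $\vc$, with stepsize $1/(L+\nu)$.
\WHILE{$\nu>\mu$ [\textit{one stage}]}
\STATE Set $\nu=\nu/2$, $\hat r=\frac{16}7\|\x-\vc\|$, $\hat\kappa=\kappa(\nu,\hat r)$ and $\Delta=\nu\hat r^2$.
\STATE Set $\delta=5B^{1/4}\nu\max\{1,\hat\kappa\}^2$, and query $\x$ to obtain $H$.
\WHILE{$\Delta>\theta\nu\hat r^2/9$ [\textit{one pass}]}
\IF{$\hat\kappa>1$}
\STATE Set $\z=\textsf{Prox}(\x+(\vc-\x)/B,\,B\nu)$, and query $\z$ to obtain a new $H$.
\ELSE
\STATE Set $\z=\x$ and keep $H$.
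\ENDIF
\STATE Set $\x=\textsf{Reduce}(F_{\vc,\nu},\z,H+\nu\BI,7\Delta/6,\delta)$, and then $\Delta=7\Delta/8$.
\ENDWHILE
\ENDWHILE
\STATE Return $\x$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:acc}
Let $\mu\ge\lambda$, let $\x$ be accurate for $(\vc,\mu)$, and put $r=r_{\vc,\mu}$. Then
\[
\tfrac78r\le\|\x-\vc\|\le\tfrac98r,\qquad\|\nabla f(\x)\|\le\tfrac98\mu r,\qquad\|\nabla f(\x)+\mu(\x-\vc)\|\le\tfrac\mu2\|\x-\vc\|.
\]
\end{lemma}

\begin{lemma}\label{lem:prox}
Let $\mu\ge\lambda$ and $\kappa=\kappa(\mu,r_{\vc,\mu})$. With any $\omega$-oracle, $\textsf{Prox}(\vc,\mu)$ returns a point accurate for $(\vc,\mu)$ after $\OCal(\Lambda^5(1+\kappa)\log(2+\kappa))$ queries.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textit{Objective gap.} Write $T=T_\omega$. If $T>\sqrt L/3$, use the accelerated gradient method, whose gap after $k$ gradients is $\OCal(L/k^2)$ \cite{Nes83}. Otherwise set
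\[
K=\lceil2+(\rho/T^3)^2\rceil,\qquad\lambda=K^2/2 .
\]
Since $\rho\le T^{7/2}$, we have $K\le4T$ and $1\le\lambda\le L$. Start from $A_0=0$ and $\x_0=\vv_0=0$. For $k=1,\dots,K$, define $a_k>0$ by $\lambda a_k^2=A_{k-1}+a_k=:A_k$, and compute
\[
\vc_k=\frac{A_{k-1}\x_{k-1}+a_k\vv_{k-1}}{A_k},\qquad\x_k=\textsf{Prox}(\vc_k,\lambda),\qquad\vv_k=\vv_{k-1}-a_k\nabla f(\x_k).
\]
Let $E_k=A_k(f(\x_k)-f^*)+\frac12\|\vv_k-\x^*\|^2$, $\g_k=\nabla f(\x_k)$ and $\s_k=\x_k-\vc_k$. Convexity and Lemma~\ref{lem:acc} give
\[
E_k-E_{k-1}\le A_k\langle\g_k,\s_k\rangle+\frac{a_k^2}2\|\g_k\|^2
=\frac{A_k}{2\lambda}\big(\|\g_k+\lambda\s_k\|^2-\lambda^2\|\s_k\|^2\big)\le-\frac38\lambda A_k\|\s_k\|^2 .
\]
Also $E_0\le1/2$, and $\sqrt{A_k}-\sqrt{A_{k-1}}\ge1/(2\sqrt\lambda)$ gives $A_k\ge k^2/(4\lambda)$. With $r_k=r_{\vc_k,\lambda}\le\frac87\|\s_k\|$, we obtain
\[
f(\x_K)-f^*\le2\lambda/K^2=1,\qquad\sum_{k=1}^Kk^2r_k^2\le7 .
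\]

It remains to count queries. H\"older's inequality gives
\[
\sum_kr_k^{1/3}\le\Big(\sum_kk^2r_k^2\Big)^{1/6}\Big(\sum_kk^{-2/5}\Big)^{5/6}=\OCal(\sqrt K).
\]
Put $\bar r=2K^{-3/2}$, so that $\lambda\bar r=\sqrt K$. By \eqref{kappa},
\[
\sum_k\kappa(\lambda,r_k)\le\kappa(\lambda,\bar r)\sum_k\big(1+(r_k/\bar r)^{1/3}\big)
=\OCal\big(K\kappa(\lambda,\bar r)\big)=\OCal\Big(\omega(\sqrt K)^{1/2}+(\rho/\sqrt K)^{1/3}\Big).
\]
This is $\OCal(T)$, because $\rho/T^3\le\sqrt K\le2(1+\rho/T^3)$ and $\Gamma(T)\le1$. In particular each difficulty is $\OCal(\sqrt L)$. Lemma~\ref{lem:prox} now bounds the total by $\OCal(T\Lambda^6)$.

\textit{Gradient norm.} We regularize as in \cite{Nes12}. Let $F=F_{0,\mu}$ and $\p=\p_{0,\mu}$. Then $\|\p\|\le1$ and $\|\nabla f(\p)\|\le\mu$. Starting within distance $R_i=2^{-i}$ of $\p$, minimizing $F$ to accuracy $\mu R_i^2/8$ gives a point within distance $R_{i+1}$. For $\mu\ge1/4$, after $\OCal(\Lambda)$ such runs we have
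\begin{equation}\label{restart}
\|\x-\p\|\le\mu/L,\qquad\text{and hence}\qquad\|\nabla f(\x)\|\le2\mu .
\end{equation}
Take $\mu=1/2$. Since $\mu\|\x-\p\|\le\|\nabla F(\x)\|$, we have $\|\nabla f(\x)\|\le2\|\nabla F(\x)\|+1$ everywhere. So $H+\mu\BI$ gives an oracle for $F$ with tolerance $\omega(2t+1)$, which satisfies Assumption~\ref{ass:w}. For each run, the left side of \eqref{Tdef} divided by the target accuracy is at most $16\sqrt2\,\Gamma(T)$. This is at most $1$ at $T=5T_\omega$. By the first part, each run costs $\OCal((1+\bar T)\Lambda^6)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
Let $1\le N\le c\bar T_{\rm mem}$ with $c$ small. Then $L\ge4C_0N^2$, and either $\omega(1)\ge4C_0N^2$ or $\rho\ge C_0(2N)^{7/2}$. Case (i) or (ii) of Proposition~\ref{prop}, with $M=2N$, gives the lower bound.

For the upper bound, first query the origin, where the gradient norm is at most $L$. Suppose we have queried a point with gradient norm at most $4\mu$, where $\mu>1/4$. All later Hessian errors are then at most the constant $\omega(4\mu)\le4\mu\,\omega(1)$. Perform the runs leading to \eqref{restart}, using Theorem~\ref{thm:upper} with this constant tolerance. After scaling, each run has gradient Lipschitz constant at most $32L+8$, Hessian Lipschitz constant at most $32\rho$, and tolerance at most $32\,\omega(1)$. It therefore costs $\OCal((1+\bar T_{\rm mem})\Lambda^6)$ queries. The resulting point, which we query, has gradient norm at most $2\mu$.

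After $\OCal(\Lambda)$ such halvings, we have queried a point with gradient norm at most $1$. One more application of Theorem~\ref{thm:upper}, with constant tolerance $\omega(1)$, gives gap at most $1$.
\end{proof}

Theorem~\ref{thm:mem} also holds when the tolerance is computed from the preceding query. An oracle with memory obeys that rule, so the lower bound carries over. For the upper bound, the algorithm revisits its best point before each query.

\section{Concluding Remarks}

Under a gradient-based tolerance $\omega$, a budget of $T$ queries is worth, up to logarithms, the same as under the constant Hessian error $\omega(\epsilon/R+\rho R^2/T^3)$. The two terms in the argument are equal at $T=(\rho R^3/\epsilon)^{1/3}$. The order $\epsilon^{-1/3}$ of accelerated cubic regularization is thus the point beyond which it can matter where the gradient is measured.

We have not optimized the logarithmic factors. We also leave open whether the upper bound can be attained without knowing the problem constants, and how the exponents change for methods that exploit independent unbiased samples.

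\appendix

\section{Proofs in Section \ref{sec:lower}}

\paragraph{Proof of Lemma \ref{lem:path}:}
Let $\HCal_t$ be the player's information after round $t$. For $t<0$ it consists of the independent randomness only. Let $U_i(t)$ be the span of the vectors $\va_i$ and $Q_i^\top\vb_i$ from rounds up to $t$. Its dimension is at most $2N$.

Each product returned concerns a single matrix. Conditioning a Haar isometry on the image or preimage of a given vector leaves a Haar isometry between the orthogonal complements. By induction on $t$, the following therefore hold conditionally on $\HCal_t$:
\begin{itemize}
\item $\vv_1,Q_1,\dots,Q_{m-1}$ are independent, and $\vv_1$ is uniform if $t<t_0$;
\item $Q_i$ is known on $U_i(t)$ and is a Haar isometry from $U_i(t)^\perp$ onto $(Q_iU_i(t))^\perp$.
\end{itemize}
Let $\Sigma_i(t)=\BE[\vv_i\vv_i^\top\mid\HCal_t]$, and let $\beta_i(t)$ be the expected sum of its $2N$ largest eigenvalues. Then $\beta_1(t)=2N/d_0$ for $t<t_0$.

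Fix $t<N$ and let $\Pi$ be the orthogonal projection onto $U_i(t+1)$. Given $\HCal_{t+1}$ and $\vv_i$, the vector $Q_i\Pi\vv_i$ is fixed. The vector $Q_i(\BI-\Pi)\vv_i$ is uniform on a centered sphere of radius at most $1$, in a subspace of dimension at least $d_0-2N$. So every orthogonal projection $\Pi'$ of rank $2N$ satisfies
\[
\operatorname{tr}\big(\Pi'\Sigma_{i+1}(t+1)\big)\le\BE\big[\|\Pi\vv_i\|^2\mid\HCal_{t+1}\big]+\frac{2N}{d_0-2N}.
\]
Given $\HCal_t$, the projection $\Pi$ depends only on $Q_i$, whereas $\vv_i$ depends only on $\vv_1,Q_1,\dots,Q_{i-1}$. They are conditionally independent, so $\BE\|\Pi\vv_i\|^2=\BE\operatorname{tr}(\Pi\Sigma_i(t))\le\beta_i(t)$. Maximizing over $\Pi'$ and taking expectations gives
\[
\beta_{i+1}(t+1)\le\beta_i(t)+\frac{2N}{d_0-2N}.
\]
For $i$ and $t$ as in the lemma, we have $t-i+1<t_0$. Iterating gives $\BE\langle\va,\vv_i\rangle^2\le\beta_i(t)\le2Ni/(d_0-2N)$. \hfill$\Box$

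\paragraph{Proof of Lemma \ref{lem:chain}:}
\textit{Convexity and smoothness.} Let $r=\|\z\|>0$ and $\hat\z=\z/r$. Then
\[
\nabla^2h(\z)=b_1(r)\BI+b_2(r)\hat\z\hat\z^\top,\qquad b_1=\eta'/r,\quad b_2=\eta''-b_1 .
\]
Both coefficients are nonnegative, so $h$ is convex and $\|\nabla^2h(\z)\|=\eta''(r)\le\delta$. The quantities $b_1'=b_2/r$ and $|b_2'|$ are at most $\delta/r_0$ almost everywhere. The derivative of $\hat\z\hat\z^\top$ has norm at most $1/r$. Hence $\nabla^2h$, extended by $0$ at the origin, is $3\delta/r_0$-Lipschitz. The maps $D_k$ have norm at most $2$ and act on disjoint variables. So $\sum_kh\circ D_k$ has a Hessian of norm at most $4\delta$, with Lipschitz constant at most $24\delta/r_0$.

Put $y_k=\phi_k-\tau\Psi$ and let $J$ be the Jacobian of $(y_k)_{k\le K}$. The remaining terms of \eqref{hard} have Hessian
\[
J^\top\operatorname{diag}(\chi''(y_k))J+\zeta\nabla^2\Psi,\qquad\zeta(\x)=\tau\sum_k\big(2\gamma-\chi'(y_k)\big).
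\]
Since $0\le\zeta\le2\gamma\tau K\le2$, this matrix is positive semidefinite. We have $\|\nabla\Psi\|\le1$ and $\|\nabla^2\Psi\|\le1$, and $\nabla^2\Psi$ is $3$-Lipschitz. Thus $\|J\|\le2+\tau\sqrt K\le3$ and $J$ is $1$-Lipschitz. Also $\chi''\le2\gamma/w\le2\delta$, the Lipschitz constant of $\chi''$ is $2\gamma/w^2\le2\delta/r_0$, and that of $\zeta$ is at most $6\tau K\delta\le\delta$.

Altogether $f$ is convex and $\|\nabla^2f\|=\OCal(\delta)=\OCal(M^2)$. As $r_0\le1$, the Lipschitz constant of $\nabla^2f$ is $\OCal(\delta/r_0)=\OCal(M^3\sqrt K)$.

\textit{The minimizer and the gap.} Let $\vw_k=(\vv_{k,2},\dots,\vv_{k,m})$. Telescoping gives
\[
\langle\vv_{1,1},\x_{1,1}\rangle=\sum_k\big(\langle\vw_k,D_k\x\rangle+\phi_k(\x)\big).
\]
With $\tilde\chi(t)=\chi(t)-\gamma t$, it follows that
\begin{equation}\label{split}
f(\x)=\sum_k\big[h(D_k\x)-\gamma\langle\vw_k,D_k\x\rangle\big]+\sum_k\tilde\chi(y_k(\x))+K\gamma\tau\Psi(\x).
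\end{equation}
The function $\tilde\chi$ is nonnegative on $(-\infty,0]$ and has minimum $\tilde\chi(w)=-2\gamma w/3$. For $m\ge2$, the function $h(\z)-\gamma\langle\vw_k,\z\rangle$ attains its minimum $h_*$ at $\z=u'\vw_k$, where $\eta'(u'\sqrt{m-1})=\gamma\sqrt{m-1}$. The inequality $\eta'(r)\ge\delta(r-r_0/2)$ gives $0\le u'\le2u$. For $m=1$ put $h_*=0$. With $f_{\rm low}=K(h_*-2\gamma w/3)$, we have
\[
f(\x)\ge f_{\rm low}+K\gamma\tau\Psi(\x),
\]
so $f$ has a minimizer $\x^*$.

Define $\x^\circ_{k,i}=\xi_{k,i}\vv_{k,i}$, where $\xi_{K,m}=w$ and the coefficients decrease by $u'$ within a block and by $w$ between blocks. Then $D_k\x^\circ=u'\vw_k$ and $\phi_k(\x^\circ)=w$. Each coefficient is at most $3Mu$, so $\|\x^\circ\|\le1/2$. Using $\tilde\chi''\le2\gamma/w$ and $\tau\le w/8$, we get
\[
f^*\le f(\x^\circ)\le f_{\rm low}+K\gamma\tau\Big(\Psi(\x^\circ)+\frac\tau w\Psi(\x^\circ)^2\Big)\le f_{\rm low}+1.3\,K\gamma\tau .
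\]
Hence $\Psi(\x^*)\le1.3$ and $\|\x^*\|\le1$, which completes (a). If at least $K/2$ gates are closed at $\x$, then \eqref{split} gives
\[
f(\x)-f^*\ge K\gamma w/3-0.3\,K\gamma\tau\ge K\gamma w/4=2 .
\]

\textit{The gradient at a closed gate.} Suppose gate $k$ is closed at $\x$, and put $\g=\nabla f(\x)-\zeta(\x)\nabla\Psi(\x)$. Let $\mathbf e$ have layers $\vv_{j,i}$ for $j\le k$ and zero layers for $j>k$. Then $D_j\mathbf e=0$ for all $j$, and $\phi_j(\mathbf e)=0$ for $j\ne k$. Since $\chi'(y_k)=0$, we obtain $\langle\g,\mathbf e\rangle=-\gamma$. Therefore
\begin{equation}\label{gbig}
\|\g\|\ge\gamma/\sqrt M=48,\qquad\|\nabla f(\x)\|\ge\|\g\|-2\ge\|\g\|/2 .
\end{equation}
This completes (b).

\textit{Validity of the oracle.} The case $m=1$ is immediate. Let $m\ge2$ and let gate $k$ be closed at $\x$. Put $r=\|D_k\x\|$ and $\sigma=\min\{r/r_0,1\}$, and write $\nabla h(D_k\x)=(\vt_1,\dots,\vt_{m-1})$. Because the gate is closed,
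\[
\g_{k,m}=-\vt_{m-1},\qquad\g_{k,i}=Q_{k,i}^\top\vt_i-\vt_{i-1}\quad(1<i<m).
\]
Thus $\|\vt_i\|\le\sum_{j>i}\|\g_{k,j}\|\le\sqrt m\,\|\g\|$, and so $\eta'(r)=\|\nabla h(D_k\x)\|\le m\|\g\|$. Since $\eta'(r)\ge\delta r_0\sigma^2/2$, inequality \eqref{gbig} yields
\[
\|\nabla f(\x)\|\ge\frac{\delta r_0\sigma^2}{4m}=12\,\sigma^2\sqrt K .
\]
By \eqref{growth} and $\omega(\sqrt K)\ge C_0M^2\ge4\delta$,
\[
\|\nabla^2(h\circ D_k)(\x)\|\le4\delta\sigma\le\sigma\,\omega(\sqrt K)\le\omega(\sigma^2\sqrt K)\le\omega(\|\nabla f(\x)\|).
\]
The matrices omitted in \eqref{oracle} act on disjoint blocks, so their sum obeys the same bound. \hfill$\Box$

\paragraph{Proof of Lemma \ref{lem:quad}:}
Let $A\x=(D\x,\x_M)$, so that $\|A\|\le2$. Back substitution gives
\begin{equation}\label{back}
\|\x_i\|\le\sqrt{M-i+1}\,\|A\x\|,\qquad\|\x\|\le M\|A\x\| .
\end{equation}
Hence $288\,\BI\preceq\nabla^2f\preceq4\delta\,\BI$. By telescoping, $f(\x)-f^*=\frac\delta2\|A(\x-\x^*)\|^2$, where $\x_i^*=(M-i+1)u\,\vv_i$. In particular $\|\x^*\|\le1/6$.

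If $\|\x\|>1$, strong convexity gives gap at least $100$ and gradient norm at least $240$. Suppose $\|\x\|\le1$, so that $\tau\Psi(\x)\le u/4$. With $\mathbf e=(\vv_1,\dots,\vv_M)$,
\[
\langle\nabla f(\x),\mathbf e\rangle=\delta\langle\x_M,\vv_M\rangle-\gamma\le-3\gamma/4,
\]
so $\|\nabla f(\x)\|\ge36$. Let $i=\lfloor M/2\rfloor+1$ and $j=M-i+1\ge M/2$. Then $\|\x_i-\x_i^*\|\ge3ju/4$, and \eqref{back} gives
\[
f(\x)-f^*\ge\frac\delta2\cdot\frac9{16}\,ju^2\ge\frac9{64}\,\delta Mu^2=\frac98 .
\]
This proves the lemma. \hfill$\Box$

\section{Proofs in Section \ref{sec:upper}}

\paragraph{Proof of Lemma \ref{lem:one}:}
Steps 1 and 2 follow the ideas of \cite[Lemmas~4.5 and~4.6]{ZCLZ}. Translate so that $\z=0$ and $\min F=0$, and let $\p$ be the minimizer. Put
\[
G=H+2\delta\BI,\qquad\mathcal E=\{\x:\|\x\|_G\le5q\sqrt\Delta\}.
\]
Then $\nabla^2F(0)+\delta\BI\preceq G\preceq\nabla^2F(0)+3\delta\BI$. Since $\rho^2\Delta\le\delta^3$,
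\begin{equation}\label{rhoG}
\rho\|\x\|\le\delta\|\x\|_G/\sqrt\Delta\qquad\text{for all }\x .
\end{equation}

\textit{Step 1: $\p\in\mathcal E$.} We have $\|\p\|^2\le2\Delta/\mu$. The function $\varphi(t)=F(t\p)$ takes values in $[0,\Delta]$ on $[0,1]$, and $\varphi''$ has Lipschitz constant at most $\rho\|\p\|^3\le3\Delta q^3$. The second difference at $0,\frac1{2q},\frac1q$ shows that $\varphi''\le8\Delta q^2$ somewhere in $[0,1/q]$. Therefore $\varphi''(0)\le11\Delta q^2$ and $\|\p\|_G^2\le17\Delta q^2$.

\textit{Step 2: a surrogate with controlled curvature.} Suppose $F(0),F(\y)\le\Delta'$ and $0<\beta<1$. For every $\s$, convexity gives
\[
F((1-\beta)\y\pm\s)\le\beta F(\pm\s/\beta)+(1-\beta)F(\y).
\]
Add the two inequalities, expand to second order at $(1-\beta)\y$ and at $0$, and use $F\ge0$. This gives
\[
\s^\top\nabla^2F((1-\beta)\y)\s\le\beta^{-1}\s^\top\nabla^2F(0)\s+2\Delta'+\tfrac23\rho\beta^{-2}\|\s\|^3 .
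\]
Taking $\|\s\|^3=\beta^2\Delta'/\rho$, we obtain
\begin{equation}\label{transfer}
\nabla^2F((1-\beta)\y)\preceq\beta^{-1}\nabla^2F(0)+3\beta^{-4/3}(\rho^2\Delta')^{1/3}\BI .
\end{equation}
For $\rho=0$ this inequality is immediate.

Let $J=1+\lceil\log_8q\rceil$, $s_j=1-2^{-j}$ and $w_j=8^{-j}/\sum_{i=1}^J8^{-i}$. Then $7\cdot8^{-j}\le w_j\le8^{1-j}$. Define
\[
\Phi(\x)=\sum_{j=1}^Jw_jF(s_j\x).
\]
This function is convex and nonnegative, with $\rho$-Lipschitz Hessian. By convexity of $F$, we have $\Phi(0)\le\Delta$, $\Phi(\p)\le\Delta/2$, and $F(\bar s\x)\le\Phi(\x)$ for $\bar s=\sum_jw_js_j$.

Suppose $\x\in\mathcal E$ and $\Phi(\x)\le2\Delta$. For $j<J$, we have $F(s_{j+1}\x)\le8^{j+1}\Delta$ and $1-s_j/s_{j+1}\ge2^{-j-1}$. So \eqref{transfer} gives $\nabla^2F(s_j\x)\preceq3\cdot2^{7(j+1)/3}G$. For the last term, \eqref{rhoG} gives $\nabla^2F(s_J\x)\preceq5qG$, and $w_J\le1/q$. Hence
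\[
\nabla^2\Phi(\x)\preceq\Big(5+24\cdot2^{7/3}\sum_{j\ge1}2^{-2j/3}\Big)G\preceq249\,G .
\]
Using \eqref{rhoG} once more,
\begin{equation}\label{local}
\nabla^2\Phi(\x')\preceq250\,G\qquad\text{whenever }\|\x'-\x\|_G\le\sqrt\Delta .
\end{equation}

\textit{Step 3: accelerated gradient steps.} Let $\tau=1/(300q)$, $A_k=25q^2(1-\tau)^{-k}$ and $\x_0=\vv_0=0$. Iterate
\begin{align*}
\y_k&=(1-\tau)\x_k+\tau\vv_k,\\
\vv_{k+1}&=\arg\min_{\vv\in\mathcal E}\big\{\tau A_{k+1}\langle\nabla\Phi(\y_k),\vv\rangle+\tfrac12\|\vv-\vv_k\|_G^2\big\},\\
\x_{k+1}&=(1-\tau)\x_k+\tau\vv_{k+1}.
\end{align*}
Stop at the first $k$ with $A_k\ge6A_0$, and return $\bar s\x_k$. This takes $\OCal(q)$ steps of $J$ gradients each. Throughout, $A_k\le12A_0$, so $250\tau^2A_k\le1$.

We claim that $E_k=A_k(\Phi(\x_k)-\Phi(\p))+\frac12\|\vv_k-\p\|_G^2$ is nonincreasing. Note that $E_0\le\frac32A_0\Delta$. If $E_k\le E_0$, then
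\begin{equation}\label{phik}
\Phi(\x_k)\le\frac\Delta2+\frac{3A_0}{2A_k}\Delta\le2\Delta .
\end{equation}
All iterates lie in $\mathcal E$, so $\y_k$ and $\x_{k+1}$ are within $G$-distance $10\tau q\sqrt\Delta\le\sqrt\Delta$ of $\x_k$. Thus \eqref{local} holds on the segment between them. Let $l$ be the linearization of $\Phi$ at $\y_k$. Then
\begin{align*}
A_{k+1}\Phi(\x_{k+1})&\le A_kl(\x_k)+\tau A_{k+1}l(\vv_{k+1})+\tfrac12\|\vv_{k+1}-\vv_k\|_G^2\\
&\le A_k\Phi(\x_k)+\tau A_{k+1}\Phi(\p)+\tfrac12\|\vv_k-\p\|_G^2-\tfrac12\|\vv_{k+1}-\p\|_G^2 .
\end{align*}
The second line uses $l\le\Phi$, the optimality of $\vv_{k+1}$, and $\p\in\mathcal E$. This proves the claim by induction. At termination, \eqref{phik} gives $F(\bar s\x_k)\le3\Delta/4$. \hfill$\Box$

\paragraph{Proof of Lemma \ref{lem:acc}:}
Let $\p=\p_{\vc,\mu}$. Since $f$ is convex with $L$-Lipschitz gradient,
\[
\theta\mu r^2\ge F_{\vc,\mu}(\x)-F_{\vc,\mu}(\p)\ge\frac1{2L}\|\nabla f(\x)-\nabla f(\p)\|^2+\frac\mu2\|\x-\p\|^2 .
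\]
As $\lambda\le\min\{\mu,L\}$, this gives $\|\x-\p\|\le r/8$ and $\|\nabla f(\x)-\nabla f(\p)\|\le\mu r/8$. The three claims follow from $\nabla f(\p)=\mu(\vc-\p)$ and the triangle inequality. \hfill$\Box$

\paragraph{Proof of Lemma \ref{lem:prox}:}
A recursive call multiplies the regularization by at least $B$, and a call with $\mu\ge L$ makes no further calls. So the recursion is finite, and we may assume by induction that recursive calls return accurate points.

\textit{The initial point.} For $\nu\ge L$, the gap of $\vc$ in $F_{\vc,\nu}$ is at most $\nu r_{\vc,\nu}^2$, and each gradient step at least halves it. The initial $\x$ is therefore accurate.

\textit{The start of a stage.} Let $\nu$ be the value after halving, and assume $\x$ is accurate for $(\vc,2\nu)$. Write $F=F_{\vc,\nu}$, $\p=\p_{\vc,\nu}$, $r=r_{\vc,\nu}$ and $r_2=r_{\vc,2\nu}$. Monotonicity of $\nabla f$ at $\p$ and $\p_{\vc,2\nu}$ gives $r^2+2r_2^2\le3rr_2$, that is, $r_2\le r\le2r_2$. By Lemma~\ref{lem:acc},
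\[
r\le2r_2\le\hat r\le3r,\qquad\|\nabla f(\x)\|\le\tfrac98\nu\hat r .
\]
Moreover,
\[
F(\x)\le F_{\vc,2\nu}(\x)\le F_{\vc,2\nu}(\p)+2\theta\nu r_2^2=F(\p)+\tfrac\nu2r^2+2\theta\nu r_2^2\le F(\p)+\nu\hat r^2 .
\]
So the invariant $F(\x)-F(\p)\le\Delta$ holds initially. If each pass preserves it, the stage ends with gap at most $\theta\nu\hat r^2/9\le\theta\nu r^2$, as required.

\textit{One pass.} We check the hypotheses of Lemma~\ref{lem:one} with $7\Delta/6$ in place of $\Delta$. The new gap is then at most $7\Delta/8$. Clearly $\delta\ge\nu$, and $\frac76\rho^2\Delta\le\frac76\nu^3\hat\kappa^6\le\delta^3$. The invariant also gives $\|\x-\p\|\le\sqrt2\,\hat r$.

Suppose $\hat\kappa\le1$. Then $\z=\x$, and $H$ was obtained at the first point of the stage, which is within $3\hat r$ of $\z$. Its error at $\z$ is at most
\[
\omega(\tfrac98\nu\hat r)+3\rho\hat r\le2\nu\hat\kappa^2+3\nu\hat\kappa^3\le\delta .
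\]

Suppose $\hat\kappa>1$, and let $\vc'=\x+(\vc-\x)/B$. Up to an additive constant,
\[
F_{\vc',B\nu}(\y)=F(\y)+\tfrac12(B-1)\nu\|\y-\x\|^2 .
\]
Comparing its minimizer $\p'$ with $\x$ gives $\|\p'-\x\|^2\le4\Delta/(B\nu)$. Also $\|\x-\vc'\|\le3\hat r/B$. Hence
\begin{equation}\label{child}
r':=r_{\vc',B\nu}\le2\sqrt{\frac\Delta{B\nu}}+\frac{3\hat r}B\le\frac{5\hat r}{\sqrt B}.
\end{equation}
The point $\z$ is accurate for $(\vc',B\nu)$, and the loop condition says $\theta\nu\hat r^2<9\Delta$. Therefore
\[
F(\z)-F(\x)\le\theta B\nu r'^2\le8\theta\Delta+\frac{18\theta\nu\hat r^2}B\le\Big(\frac1{16}+\frac{162}B\Big)\Delta\le\frac\Delta6 .
\]
By Lemma~\ref{lem:acc} and \eqref{child}, $\|\nabla f(\z)\|\le6\sqrt B\,\nu\hat r$. The Hessian error at $\z$ is thus at most $3B^{1/4}\omega(\nu\hat r)\le3B^{1/4}\nu\hat\kappa^2\le\delta$. This proves correctness.

\textit{The number of queries.} Consider a call with difficulty $\kappa'$. It makes at most $P$ passes. In each of its stages, monotonicity of $\kappa$ and $r_2\le r$ give $\kappa(\nu,r)\le\kappa'$, so $\hat\kappa\le3^{1/3}\kappa'$. In particular, the call recurses only if $\kappa'>1/2$. By \eqref{child} and \eqref{kappa}, each of its recursive calls has difficulty at most
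\[
\kappa\big(B\nu,15r/\sqrt B\big)\le3B^{-3/8}\kappa'=\frac{\kappa'}{2P}.
\]

At depth $i$ there are therefore at most $P^i$ calls, each of difficulty at most $(2P)^{-i}\kappa$. The difficulties of all calls sum to at most $2\kappa$. Depth $i\ge1$ is reached only if $(2P)^{i-1}<2\kappa$, in which case $P^i\le2^{2-i}P\kappa$. So there are at most $1+4P\kappa$ calls.

In a call of difficulty $\kappa'$, Lemma~\ref{lem:one} is used with $q=\OCal(P^{1/3}(1+\kappa'))$. Excluding its recursive calls, it makes $\OCal\big(P^{4/3}(1+\kappa')\log(P(2+\kappa))\big)$ queries. Summing over all calls gives
\[
\OCal\big(P^{7/3}(1+\kappa)\log(P(2+\kappa))\big)=\OCal\big(\Lambda^5(1+\kappa)\log(2+\kappa)\big),
\]
because $P=\OCal(\Lambda^2)$. \hfill$\Box$

\end{document}
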